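\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\EX}{\mathbb{E}}
\newcommand{\PX}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\WW}{\mathcal{W}}

\title{A Sharp Gain Threshold for Lipschitz Encoders on the Continuous-Time White Gaussian Feedback Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document} \maketitle

\begin{abstract}
Under an average power limit $P$, the continuous-time white Gaussian channel has capacity $P/2$, with or without feedback. Liu and Han connected this channel to its discrete-time versions for encoders that are Lipschitz in time and in the past output, and used the connection to rederive the bound $P/2$. We determine when that bound can be improved if the Lipschitz constant $K$ in time, the Lipschitz constant $L$ in the output (the feedback gain) and a linear growth bound do not depend on the block length. The capacity is $P/2$ for some finite $K$ if and only if $L>P$. For fixed $L<P$, the loss is of exact order $(P-L)^{5/2}/K$ as $K\to\infty$. For all $K,P>0$ and $L\ge0$, the capacity is within an absolute constant factor of $\min\{P,(K+L\sqrt P)^{2/3}\}$. In particular, among such encoders feedback can increase the capacity by an arbitrarily large factor, although the noise is white.
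\end{abstract}

\section{Introduction} \label{intro}

One of the first formulas of information theory~\cite{sh48} gives the capacity of the white Gaussian channel with unlimited bandwidth and average power $P$: it is $P/2$ nats per unit time. With feedback, the channel is described by the stochastic differential equation
\begin{equation} \label{channel}
Y(t)=\int_0^t X(s)\,ds+B(t), \qquad X(s)=g(s,M,Y_0^s), \qquad t\in[0,T],
\end{equation}
where $B$ is a standard Brownian motion, $M$ is the message and $Y_0^s$ is the output up to time $s$. Kadota, Zakai and Ziv~\cite{ka71} proved that feedback leaves the capacity unchanged.

Liu and Han~\cite{lh18} (see also~\cite{lh17}) proved sampling and approximation theorems that relate (\ref{channel}) to discrete-time channels. Their main hypotheses, called Conditions (d) and (e) there, say that $g$ is Lipschitz in time and in the output path, and that it grows at most linearly. Under the same hypotheses and for fixed $T$, Han and Shamai~\cite{hs20} obtained a rate of convergence in the sampling theorem. As an application of the approximation theorem, Section 4 of~\cite{lh18} derives
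\begin{equation} \label{half}
I(M;Y_0^T)\le PT/2
\end{equation}
for these encoders. For the tightness of (\ref{half}) it refers to a classical construction~\cite[Theorem 6.4.1]{ih93}, whose inputs vary faster and faster. It is thus left open whether encoders with a given Lipschitz constant can reach $P/2$, or whether (\ref{half}) can be improved for them.

The classical feedback schemes do not decide this. In continuous time, the Schalkwijk--Kailath scheme~\cite{sk66} reads $dX=\frac P2X\,dt-P\,dY$, and its Lipschitz constant in $Y_0^T$ is $Pe^{PT/2}$; see~\cite{ckc21} for the growth of the coefficients of such schemes in discrete time. The linear scheme $X=P(W-Y)$ for transmitting a Brownian source $W$ (cf.~\cite[Chapter 16]{li01}) carries information at rate $P/2$ with gain $P$, but it is not Lipschitz in time. Smoothing $W$ colors the output, and the rate falls below half the power.

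In this paper we answer the question. We give the Lipschitz constant in time, $K$, and the one in the output, $L$, separate names, and we show that $P/2$ is the capacity for some finite $K$ exactly when $L>P$. The lower bound on $L$ holds for all encoders in the class, linear or not, and includes the critical case $L=P$. The matching construction is a bounded nonlinear random encoder whose output is exactly a Brownian motion. We also find the order of the loss below the threshold, and the order of the capacity for all values of the parameters.

The mechanism behind the threshold is simple. To reach $P/2$, the input must be uncorrelated with the past output. Over a short interval of length $h$, continuity of the input creates a correlation of about $Ph$ with the output increment. Only a negative correlation with the noise can cancel it, and a gain $L$ supplies at most about $Lh$.

For linear schemes, relations between rates and loop gains are familiar from the Bode integral approach of Elia~\cite{el04}. Slope limits without feedback have been studied in magnetic recording~\cite{bs89}. Recent work on Gaussian feedback capacity, such as~\cite{shs23,fs26,sxh26}, concerns colored noise under a power constraint alone. To our knowledge, no bound better than (\ref{half}) was known for the capacity of Lipschitz feedback encoders, and no such encoders with fixed constants were known to reach every rate below $P/2$. Our constructions borrow three ideas: the scheme $X=P(W-Y)$ above, the principle of posterior matching~\cite{sf11} that the encoder's state should stay independent of the past output, and the martingales of Az\'ema and Yor~\cite{ay79} built from running extrema.

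Section~\ref{notations} fixes the notation and recalls standard facts. Section~\ref{results} states the three theorems, and Section~\ref{applications} applies them to the class of encoders in~\cite{lh18}. Sections~\ref{proof-threshold}--\ref{proof-order} contain the proofs.

\section{Notations and Preliminaries} \label{notations}

Logarithms are natural. Output paths are continuous and start at $0$, and $\WW$ denotes Wiener measure. We write $\|y_0^t\|=\sup_{s\le t}|y(s)|$ and
$$
\|y_0^s-z_0^t\|=\sup_r|y(r\wedge s)-z(r\wedge t)|.
$$
Several constructions use the tent function $\kappa(r)=\max\{0,\min\{r,1-r\}\}$.

A $(T,R,P)$-\emph{code} consists of a message $M$, uniform on $\lceil e^{TR}\rceil$ values and independent of $B$, an encoder $g$ with $\int_0^T\EX[X^2(t)]dt\le PT$, and a decoder that estimates $M$ from $Y_0^T$. Let $\hat X(t)=\EX[X(t)|Y_0^t]$. For inputs of finite expected energy, the formula of Kadota, Zakai and Ziv~\cite{ka71} states that
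\begin{equation} \label{kzz}
I(M;Y_0^T)=\frac12\int_0^T\EX[(X(t)-\hat X(t))^2]dt=\frac12\int_0^T\left(\EX[X^2(t)]-\EX[\hat X^2(t)]\right)dt.
\end{equation}
If $g$ is bounded, then by Girsanov's theorem~\cite{li01} the law of $Y_0^T$ given the message has density $\exp(\int_0^Tg\,dy-\frac12\int_0^Tg^2dt)$ with respect to $\WW$.

We will need the strict inequality
\begin{equation} \label{gamma}
\gamma\triangleq\EX[\|B_0^1\|^2]<2.
\end{equation}
Indeed, by scaling, $\|B_0^1\|^2$ has the law of $1/\tau$, where $\tau$ is the exit time of $B$ from $(-1,1)$. Since $\EX[e^{-s\tau}]=1/\cosh\sqrt{2s}$, we get $\gamma=\int_0^\infty x\,dx/\cosh x<\int_0^\infty2xe^{-x}dx=2$.

Finally, let $I_b(s)$ be the mutual information between a uniform sign $\sigma$ and $\sqrt s\,\sigma+N$, where $N$ is an independent standard Gaussian variable. From $\log\cosh x=x^2/2-x^4/12+O(x^6)$ we obtain, as $s\to0$,
\begin{equation} \label{bpsk}
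I_b(s)=s-\EX[\log\cosh(s+\sqrt sN)]=s/2-s^2/4+O(s^3).
\end{equation}

\section{Capacity with Lipschitz Encoders} \label{results}

We call an encoder $(K,L)$-\emph{regular} if the following two conditions hold for all messages $m$, all paths $y,z$ and all $s\le t$.
\begin{itemize}
\item[(T)] \textbf{Regularity in time:} if $y$ is constant on $[s,t]$, then
$$|g(t,m,y_0^t)-g(s,m,y_0^s)|\le K(t-s).$$
\item[(F)] \textbf{Bounded feedback gain:} $|g(t,m,y_0^t)-g(t,m,z_0^t)|\le L\|y_0^t-z_0^t\|$.
\end{itemize}
Together they are equivalent to
\begin{equation} \label{lipschitz}
|g(s,m,y_0^s)-g(t,m,z_0^t)|\le K|s-t|+L\|y_0^s-z_0^t\|.
\end{equation}
The case $L=0$ is the case without feedback. We also impose
\begin{itemize}
\item[(G)] \textbf{Linear growth:} $|g(t,m,y_0^t)|\le A(1+\|y_0^t\|)$.
\end{itemize}
Under these conditions, Picard iteration gives a unique solution of (\ref{channel}) for every continuous noise path, and Gronwall's inequality gives
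\begin{equation} \label{gronwall}
\|Y_0^t\|\le(At+\|B_0^t\|)e^{At}.
\end{equation}

For finite $K>0$, $L\ge0$ and $P>0$, let $\CC(K,L,P)$ be the supremum of the rates $R$ for which there is a sequence of $(T,R,P)$-codes, with $T\to\infty$ and error probability tending to $0$, whose encoders are $(K,L)$-regular and satisfy (G). The constant $A$ is arbitrary but must be the same along the sequence. The function $\CC$ is nondecreasing in each argument, and $\CC\le P/2$ by (\ref{kzz}) and Fano's inequality. Replacing $Y(t)$ by $\beta^{-1/2}Y(\beta t)$ shows that
\begin{equation} \label{scaling}
\CC(\beta^{3/2}K,\beta L,\beta P)=\beta\,\CC(K,L,P),\qquad\beta>0.
\end{equation}

Most of our codes come from the following random coding lemma. An \emph{ensemble} is a uniformly bounded encoder $g(t,U,y_0^t)$, $t\ge0$, in which the message is replaced by a random element $U$ independent of $B$. Let $i_T$ be the information density of $U$ and $Y_0^T$. We call the ensemble \emph{white with power $P_1$} if $Y$ has law $\WW$ and $T^{-1}\int_0^TX^2dt\to P_1$ in probability.

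\begin{lem} \label{coding}
Let $K>0$ and $0<P\le P_1$. If a $(K,L)$-regular ensemble satisfies $T^{-1}\int_0^T\EX[X^2]dt\to P_1$, and $i_T/T\to R_1$ in probability, then $\CC(K,L,P)\ge R_1P/P_1$. In particular, if a $(K,L)$-regular ensemble is white with power $P_1$, then $\CC(K,L,P)=P/2$.
\end{lem}

\begin{proof}
Let $|g|\le A$, $0<\alpha<P/P_1$ and $R<\alpha R_1$. Assign an independent copy of $U$ to each message and use $g$ until time $\alpha T$. Afterwards send $X(\alpha T)\max\{0,1-K(t-\alpha T)/A\}$. This encoder is $(K,L)$-regular, and its last part has bounded energy.

Fix a small $\varepsilon>0$. By Shannon's random coding bound~\cite{sh57} for the channel $U\mapsto Y_0^{\alpha T}$, the expected error probability is at most
$$
\PX\big(i_{\alpha T}\le\log\lceil e^{TR}\rceil+\varepsilon T\big)+e^{-\varepsilon T},
$$
which tends to $0$. The expected energy is at most $(1-\varepsilon)PT$ for large $T$, so by Markov's inequality the random code meets the power constraint with probability at least $\varepsilon$. Hence some codes meet the constraint and have vanishing error probability.

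For a white ensemble, Girsanov's theorem gives $i_T=\int_0^TX\,dB+\frac12\int_0^TX^2dt$, so $R_1=P_1/2$.
\end{proof}

\subsection{The Threshold}

Our main result identifies the feedback gain needed to attain $P/2$.

\begin{thm} \label{threshold}
Let $P>0$ and $L\ge0$.

1) If $L\le P$, then $\CC(K,L,P)<P/2$ for every $K>0$.

2) If $L>P$, then there is a finite $K_0=K_0(L,P)$ such that $\CC(K,L,P)=P/2$ for all $K\ge K_0$.

3) There is an absolute constant $c_0\in(0,1)$ such that, if $P\le c_0L$, then $\CC(K,L,P)=P/2$ for every $K>0$.
\end{thm}

\begin{proof}
See Section~\ref{proof-threshold}.
\end{proof}

\begin{rem}
The equality in 2) is exact at a finite $K$: one set of constants serves all block lengths and all rates below $P/2$. The value of $K_0$ must depend on $L$ and $P$ only, and not on the distance from the rate to $P/2$; this is the main difficulty in the construction.
\end{rem}

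\subsection{Below the Threshold}

For $L<P$, the loss depends, up to a constant factor, only on the part $P-L$ of the power that exceeds the gain.

\begin{thm} \label{gap}
Fix $0\le L<P$. Then, for all sufficiently large $K$,
$$
0.35\,\frac{(P-L)^{5/2}}K\le\frac P2-\CC(K,L,P)\le0.87\,\frac{(P-L)^{5/2}}K.
$$
\end{thm}

\begin{proof}
See Section~\ref{proof-gap}.
\end{proof}

The last theorem covers all parameter values, at the price of a constant factor.

\begin{thm} \label{order}
There is an absolute constant $c_1>0$ such that, for all $K,P>0$ and $L\ge0$,
$$
c_1\min\{P,(K+L\sqrt P)^{2/3}\}\le\CC(K,L,P)\le\min\{P/2,\;6(K+L\sqrt P)^{2/3}\}.
$$
\end{thm}

\begin{proof}
See Section~\ref{proof-order}.
\end{proof}

\section{Applications of the Results} \label{applications}

Condition (d) of~\cite{lh18} is (\ref{lipschitz}) with $K=L$. (There the time argument may differ from the length of the path. This makes no difference, since a real Lipschitz function extends to a larger metric space with the same constant.) Condition (e) is (G), and we allow its constant to differ from the one in (d). So the capacity of that class is $\CC(L,L,P)$, and the capacity of its members that do not use feedback is $\CC(L,0,P)$.

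\begin{cor} \label{lh-class}
Let $L,P>0$.

1) $\CC(L,L,P)<P/2$ if $P\ge L$, and $\CC(L,L,P)=P/2$ if $P\le c_0L$.

2) For each $\alpha\in(0,1)$ and all sufficiently small $L$, we have $\CC(L,L,P)=P/2$ for all $P\le\alpha L$.

3) $\CC(L,0,P)<P/2$ and $\CC(L,0,P)\le6L^{2/3}$, whereas $\CC(L,L,P)\ge c_1L^{2/3}P^{1/3}$ for $P\ge L$.
\end{cor}

\begin{proof}
Parts 1) and 3) are special cases of Theorems~\ref{threshold} and~\ref{order}. For 2), Section~\ref{proof-2} gives a $(K_0,1)$-regular white ensemble with power greater than $\alpha$. Scaled with $\beta=L$, it is $(K_0L^{3/2},L)$-regular and has power greater than $\alpha L$. If $L\le K_0^{-2}$, it is $(L,L)$-regular, and Lemma~\ref{coding} applies.
\end{proof}

Thus the capacity bound derived from (\ref{half}) is not tight in this class when $P\ge L$, and by 2) this condition cannot be replaced by $P\ge\alpha L$ for any $\alpha<1$. For large $L$, the corollary locates the transition in the class $K=L$ only up to the factor $c_0$.

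By 3), for fixed $L$ the ratio $\CC(L,L,P)/\CC(L,0,P)$ tends to infinity with $P$. In contrast, under a power constraint alone feedback at most doubles the capacity of a Gaussian channel, even when the noise is colored~\cite{cp89}.

\section{Proof of Theorem~\ref{threshold}} \label{proof-threshold}

\subsection{Proof of 1)} \label{proof-1}

Consider a sequence of codes of rate $R$ as in the definition of $\CC(K,L,P)$. Here $o(1)$ refers to $T\to\infty$. Put
$$
G=P-2R,\qquad\Lambda=K+L\sqrt P,\qquad\omega(u)=\Lambda u+L\sqrt{\gamma u},
$$
and write $|Z|_J^2=T^{-1}\int_J\EX[Z^2(s)]ds$ for a process $Z$ and an interval $J$. Fix $h>0$ with $Lh\le1/2$.

\medskip
\textbf{Step 1.} We bound the increments of the input. By (\ref{lipschitz}),
$$
|X(s+u)-X(s)|\le Ku+L\int_0^u|X(s+v)|dv+L\sup_{v\le u}|B(s+v)-B(s)|.
$$
Minkowski's inequality and the power constraint give
\begin{equation} \label{modulus}
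|X(\cdot+u)-X|_{[0,T-u]}\le\omega(u).
\end{equation}
As an estimate of $X(t)$, the conditional mean $\hat X(t)$ is at least as good as $(Y(t)-Y(t-\varepsilon))/\varepsilon$. The error of the latter is
$$
\frac1\varepsilon\int_0^\varepsilon(X(t)-X(t-u))du-\frac{B(t)-B(t-\varepsilon)}\varepsilon.
$$
Hence, for an interval $J\subset[\varepsilon,T]$ of length $\ell$,
\begin{equation} \label{mmse}
|X-\hat X|_J\le\sqrt{\ell/(\varepsilon T)}+\omega(\varepsilon).
\end{equation}
Letting $T\to\infty$ and then $\varepsilon\to0$ shows that $|X-\hat X|_{[T-h,T]}=o(1)$. By (G) and (\ref{gronwall}), also $|X-\hat X|_{[0,h]}=o(1)$.

Fano's inequality gives $I(M;Y_0^T)/T\ge R-o(1)$. The two expressions in (\ref{kzz}) therefore yield, respectively,
\begin{equation} \label{fano}
|X|^2_{[h,T-h]}\ge P-G-o(1),\qquad|\hat X|^2_{[0,T]}\le G+o(1).
\end{equation}

\medskip
\textbf{Step 2.} We bound the correlation that feedback can create between the input and the noise. For $0\le s\le T-h$ and $0\le u\le h$, let
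$$
\eta_s(u)=-\EX[X(s+u)(B(s+u)-B(s))].
$$
We claim that
\begin{equation} \label{key}
\eta_s(h)+L\int_0^h\eta_s(u)du\le Lh.
\end{equation}

For $\epsilon>0$, let $X^\epsilon,Y^\epsilon$ be the input and output when the noise is $B(t)+\epsilon\max\{t-s,0\}$. The two outputs agree up to time $s$, and $D(u)=Y^\epsilon(s+u)-Y(s+u)$ satisfies
$$
D'(u)=\epsilon+(X^\epsilon-X)(s+u),\qquad|(X^\epsilon-X)(s+u)|\le L\sup_{v\le u}|D(v)|.
$$
Since $Lh\le1/2$, this gives $\sup_{u\le h}|D(u)|\le2\epsilon h$, and then $|X^\epsilon-X|\le\epsilon$ on $[s,s+h]$. So $D$ is nondecreasing, and the supremum of $|D|$ is $D(h)$. It follows that
\begin{equation} \label{pathwise}
-(X^\epsilon-X)(s+h)\le LD(h)=L\epsilon h+L\int_0^h(X^\epsilon-X)(s+u)du.
\end{equation}
By the Cameron--Martin formula,
$$
\EX[X^\epsilon(s+u)]=\EX\big[X(s+u)\,e^{\epsilon(B(s+u)-B(s))-\epsilon^2u/2}\big].
$$
As $X(s+u)$ is square integrable, $\epsilon^{-1}\EX[(X^\epsilon-X)(s+u)]\to-\eta_s(u)$ when $\epsilon\to0$. These quotients are bounded by $1$. Taking expectations in (\ref{pathwise}), dividing by $\epsilon$ and passing to the limit proves (\ref{key}).

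\medskip
\textbf{Step 3.} We show that a good code needs a large correlation. The increment $Y(s+u)-Y(s)$ is a function of $Y_0^{s+u}$, so (\ref{channel}) gives
$$
\eta_s(u)=\int_0^u\EX[X(s+u)X(s+v)]dv-\EX[\hat X(s+u)(Y(s+u)-Y(s))].
$$
Let $\eta(u)=T^{-1}\int_0^{T-h}\eta_s(u)ds$. For the first term, the identity $2xx'=x^2+x'^2-(x-x')^2$ and (\ref{modulus}) give
$$
\frac1T\int_0^{T-h}\EX[X(s+u)X(s+v)]ds\ge|X|^2_{[h,T-h]}-\frac12\omega^2(u-v).
$$
For the second, we use the Cauchy--Schwarz inequality and $|Y(\cdot+u)-Y|_{[0,T-h]}\le\sqrt u+u\sqrt P$. With (\ref{fano}), we obtain $\eta(u)\ge Pu-E-o(1)$ uniformly in $u\in[0,h]$, where
$$
E=Gh+\sqrt{Gh}\,(1+\sqrt{Ph})+\frac12\int_0^h\omega^2(u)du.
$$
Averaging (\ref{key}) over $s$ and letting $T\to\infty$, we conclude that
\begin{equation} \label{converse}
(1+Lh)\left(Gh+\sqrt{Gh}\,(1+\sqrt{Ph})+\frac12\int_0^h\omega^2(u)du\right)\ge(P-L)h+\frac{PLh^2}2.
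\end{equation}
By continuity, (\ref{converse}) holds with $G=P-2\CC(K,L,P)$, for every $h>0$ with $Lh\le1/2$.

If $G=0$, the left side of (\ref{converse}) is $\gamma L^2h^2/4+O(h^{5/2})$ as $h\to0$. This is impossible if $L<P$. If $L=P$, it forces $\gamma\ge2$, contrary to (\ref{gamma}). Hence $G>0$. \qed

\subsection{Proof of 2)} \label{proof-2}

Let $0<P<L$. We construct a $(K_0,L)$-regular white ensemble with power $P_1\in(P,L)$, which suffices by Lemma~\ref{coding}.

Fix $\lambda\in(P,L)$. For $a>0$, let $f(z)=a\tanh(\lambda z/a)$, and let $p=e^{-V}$ be the probability density on $\mathbb R$ with $V'=f$. Then $|f|\le a$, $0\le f'\le\lambda$, and $f''$ is bounded. Integration by parts and the identity $f'=\lambda(1-f^2/a^2)$ give
$$
P_f\triangleq\int f^2p=\int f'p=\frac{\lambda a^2}{a^2+\lambda}.
$$
Fix $a$ so large that $P<P_f<L$. Below, $C$ denotes constants that depend only on $a$ and $\lambda$.

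Time is divided into periods of a small length $h\le1$. At the start of each period, the input is $f(\theta)$, where $\theta$ has density $p$ and is independent of the past output. During the period, the encoder subtracts the output from $\theta$ and gradually adds a fresh variable $\xi$ with law $\nu=N(0,h)$. This alone does not make the output white. We repair the defect at the level of likelihoods, where whiteness is a linear condition.

\medskip
\textbf{Step 1.} We define the encoder for one period. For $t\in[0,h]$ and $z,\xi\in\mathbb R$, put
$$
V_\xi(t,z)=(1-t/h)V(z-\xi)+(t/h)V(z),\qquad b_\xi=\partial_zV_\xi.
$$
Thus $b_\xi$ interpolates between $f(z-\xi)$ and $f(z)$, and for every $\xi$,
\begin{equation} \label{b-bounds}
|b_\xi|\le a,\qquad0\le\partial_zb_\xi\le\lambda,\qquad|\partial_tb_\xi|\le2a/h.
\end{equation}
For a continuous path $x$ on $[0,h]$ with any starting point, let
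$$
q_\xi(t,x)=\exp\left(-V_\xi(t,x(t))+\int_0^t\Big(\partial_tV_\xi+\frac12\partial_zb_\xi-\frac12b_\xi^2\Big)(u,x(u))\,du\right).
$$
Let $Q(t,\cdot)$ be the convolution of $p$ with $N(0,h-t)$, so that $\partial_tQ=-\frac12\partial_z^2Q$ and $Q(h,\cdot)=p$. We regard functions of $(t,z)$ as functionals of $(t,x)$ by putting $z=x(t)$. Define
$$
\Gamma_0=Q-\int q_\xi\,\nu(d\xi),\qquad\Gamma_1=-\partial_zQ-\int q_\xi b_\xi\,\nu(d\xi).
$$
Since $q_\xi(0,x)=p(x(0)-\xi)$, $-p'=fp$ and $b_\xi(h,\cdot)=f$, we have
\begin{equation} \label{ends}
\Gamma_0(0,x)=\Gamma_1(0,x)=0,\qquad\Gamma_1(h,x)=f(x(h))\Gamma_0(h,x).
\end{equation}
We distribute the defect $\Gamma_0$ over the small values of $\xi$. Let $c(\xi)=1/\nu([-\sqrt h,\sqrt h])$ for $|\xi|\le\sqrt h$, and $c(\xi)=0$ otherwise. Note that $c\le2$. Set
$$
\tilde q_\xi=q_\xi+c(\xi)\Gamma_0,\qquad
\tilde b_\xi=\frac{q_\xi b_\xi+c(\xi)\Gamma_1}{\tilde q_\xi}=b_\xi+c(\xi)\frac{\Gamma_1-b_\xi\Gamma_0}{\tilde q_\xi}.
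$$
Step 2 shows that the integrals converge and that $\tilde q_\xi>0$ for small $h$. From $\int c\,d\nu=1$ and (\ref{ends}),
\begin{align}
\tilde q_\xi(0,x)&=p(x(0)-\xi),&\int\tilde q_\xi(h,x)\,\nu(d\xi)&=p(x(h)),\label{q-ends}\\
\tilde b_\xi(0,x)&=f(x(0)-\xi),&\tilde b_\xi(h,x)&=f(x(h)).\label{b-ends}
\end{align}

\medskip
\textbf{Step 2.} We check that the correction costs little gain. For a functional $F(t,x)$ that depends only on $x_0^t$, let
$$
\|F\|_*=\sup_{t,x}|F(t,x)|+\sup_{t}\sup_{x_0^t\ne\bar x_0^t}\frac{|F(t,x)-F(t,\bar x)|}{\|x_0^t-\bar x_0^t\|}.
$$
This norm is submultiplicative, so $\|e^F-1\|_*\le e^{\|F\|_*}-1$. The function $D_\xi(z)=V(z)-V(z-\xi)$ satisfies $\|D_\xi\|_*\le(a+\lambda)|\xi|$, and
\begin{equation} \label{log-ratio}
\log\frac{q_\xi(t,x)}{p(x(t))}=\Big(1-\frac th\Big)D_\xi(x(t))+\frac1h\int_0^tD_\xi(x(u))du+\frac12\int_0^t(\partial_zb_\xi-b_\xi^2)(u,x(u))du.
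\end{equation}
Using also the bounds on $f'$ and $f''$, we get
\begin{equation} \label{star-bounds}
\|q_\xi/p-1\|_*\le e^{C(|\xi|+h)}-1,\qquad\|b_\xi-f\|_*\le C|\xi|.
\end{equation}
Moreover, $Q/p$ and $-\partial_zQ/p$ are the averages of $e^{D_w(z)}$ and $f(z-w)e^{D_w(z)}$ over $w\sim N(0,h-t)$. Integrating these bounds against the Gaussian laws, we find that, in the norm $\|\cdot\|_*$, both $Q/p$ and $\int(q_\xi/p)\,d\nu$ are within $C\sqrt h$ of $1$, and both $-\partial_zQ/p$ and $\int(q_\xi b_\xi/p)\,d\nu$ are within $C\sqrt h$ of $f$. Therefore
$$
\|\Gamma_0/p\|_*+\|\Gamma_1/p\|_*\le C\sqrt h.
$$
For $|\xi|\le\sqrt h$ and small $h$, it follows that $\|\tilde q_\xi/p-1\|_*\le1/2$, so $\tilde q_\xi>0$ and $\|p/\tilde q_\xi\|_*\le2$. For the other $\xi$ there is no correction. In both cases,
\begin{equation} \label{correction}
\|\tilde b_\xi-b_\xi\|_*\le C\sqrt h.
\end{equation}
By (\ref{b-bounds}), for small $h$ the functional $\tilde b_\xi$ is bounded by $a+1$ and is $L$-Lipschitz in $x$, for every $\xi$.

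Now consider an interval of time on which $x$ is constant. There the time derivative of (\ref{log-ratio}) is $\frac12(\partial_zb_\xi-b_\xi^2)$, so that of $q_\xi/p$ is bounded by $Ce^{C|\xi|}$. The time derivatives of $Q/p$ and $\partial_zQ/p$ are bounded by $C$, by the heat equation and the inequality $|p''|+|p'''|\le Cp$. With (\ref{b-bounds}), the time derivatives of $\Gamma_0/p$ and $\Gamma_1/p$ are bounded by $C/h$. Hence that of $\tilde b_\xi$ is bounded by $K_0=C/h$, uniformly in $\xi$ and $x$.

\medskip
\textbf{Step 3.} We join the periods. Let $U=(\theta_0,\xi_1,\xi_2,\ldots)$ have independent components, where $\theta_0$ has density $p$ and each $\xi_j$ has law $\nu$. Put $U_j=\theta_0+\xi_1+\dots+\xi_j$. For $j\ge1$ and $t\in[(j-1)h,jh]$, define
$$
g(t,U,y_0^t)=\tilde b_{\xi_j}(t-(j-1)h,x_j),\qquad x_j(u)=U_j-y((j-1)h+u).
$$
By (\ref{b-ends}), both definitions at time $jh$ give $f(U_j-y(jh))$. So $g$ is bounded and $(K_0,L)$-regular on $[0,\infty)$. The gain does not accumulate, because in each period $g$ depends only on the values of $y$ in that period.

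Let $\theta_j=U_j-Y(jh)$. We prove by induction that $Y_0^{jh}$ is a Brownian motion, and that $\theta_j$ is independent of it and has density $p$. This is clear for $j=0$.

Let $y$ have law $\WW$ on $[0,h]$, and let $x=z-y$ with $z$ fixed. It\^o's formula gives $dq_\xi=q_\xi b_\xi\,dy$ and $dQ=-\partial_zQ\,dy$. The stochastic Fubini theorem applies by (\ref{star-bounds}) and gives $d\Gamma_0=\Gamma_1\,dy$. Consequently $d\tilde q_\xi=\tilde q_\xi\tilde b_\xi\,dy$, which says that $\tilde q_\xi(h,x)/\tilde q_\xi(0,x)$ is the Girsanov density for the drift $\tilde b_\xi$.

The output increment $Y_j(u)=Y((j-1)h+u)-Y((j-1)h)$, $u\in[0,h]$, is a function of $(\theta_{j-1},\xi_j,B_j)$, where $B_j$ is the corresponding noise increment. So is $\theta_j=\theta_{j-1}+\xi_j-Y_j(h)$. By the induction hypothesis, this triple is independent of $Y_0^{(j-1)h}$. Given $\theta_{j-1}=\theta$ and $\xi_j=\xi$, the density of $Y_j$ is $\tilde q_\xi(h,\theta+\xi-y)/p(\theta)$, by (\ref{q-ends}). Hence, for bounded measurable $\varphi$,
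\begin{align*}
\EX[\varphi(\theta_j,Y_j)]&=\iiint\varphi(\theta+\xi-y(h),y)\,\tilde q_\xi(h,\theta+\xi-y)\,d\theta\,\nu(d\xi)\,\WW(dy)\\
&=\iint\varphi(z-y(h),y)\,p(z-y(h))\,dz\,\WW(dy)\\
&=\iint\varphi(\theta,y)\,p(\theta)\,d\theta\,\WW(dy).
\end{align*}
In the second line we substituted $z=\theta+\xi$ and integrated over $\xi$ using (\ref{q-ends}). This completes the induction, so $Y$ has law $\WW$.

\medskip
\textbf{Step 4.} We compute the power. The triples $(\theta_{j-1},\xi_j,B_j)$ form a stationary Markov chain. Given any value of $\theta_{j-1}$, the law of $\theta_j$ is equivalent to Lebesgue measure. So the two-step transition law of the chain, from any state, is equivalent to its stationary law, and the chain is ergodic. The energy in period $j$ is a fixed bounded function of the $j$-th triple. Therefore
$$
\frac1T\int_0^TX^2dt\to P_1\triangleq\frac1h\int_0^h\EX[X^2(t)]dt\quad\mbox{a.s.}
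$$
For $t\le h$, (\ref{star-bounds}) and (\ref{correction}) give $|X(t)-f(\theta_0)|\le C(|\xi_1|+|Y(t)|+\sqrt h)$. Hence $|P_1-P_f|\le C\sqrt h$, and $P<P_1<L$ for small $h$. \qed

\subsection{Proof of 3)} \label{proof-3}

It suffices to construct one $(0,L_0)$-regular white ensemble with some power $P_0>0$. Scaling it by $\beta=L/L_0$ and applying Lemma~\ref{coding} then proves 3) with $c_0=P_0/L_0$, and $c_0<1$ by 1). The encoder may not move while the output is constant, so we use the range of the output as its clock.

\medskip
\textbf{Step 1.} We construct bounded martingales that are never active at the same time. For an integer $j\ge0$ and $t\ge j$, let
$$
H_j^\pm(t)=\max_{j\le s\le t}\pm(y(s)-y(j)),\qquad r_j=H_j^++H_j^-,
$$
and let these functions vanish for $t<j$. Let $\tau_j^\rho$ be the first time at which $r_j=\rho$, and let $\Phi_j^\rho(t)$ be the value of $(H_j^+)^2-(H_j^-)^2$ at time $t\wedge\tau_j^\rho$. For $j\ge1$ and $t\ge j$, put
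$$
\chi_j=\min\{1,\max\{0,r_{j-1}(j)-1\}\},\qquad k_j(t)=\chi_j\kappa(r_j(t)),
$$
$$
N_j(t)=\chi_j\left(\kappa(r_j(t))(y(t)-y(j))-\Phi_j^{1/2}(t)+\tfrac12\Phi_j^1(t)\right),
$$
and let $k_j(t)=N_j(t)=0$ for $t<j$. If $k_j(t)\ne0$, then $r_i(t)\ge r_{j-1}(j)>1$ for all $i<j$. So at each time at most one $k_j$ is nonzero.

The function $H_j^\pm$ increases only when $y-y(j)=\pm H_j^\pm$. Thus $(y-y(j))\,dr_j=\frac12d((H_j^+)^2-(H_j^-)^2)$ as Stieltjes measures, and
$$
\Phi_j^{1/2}(t)-\tfrac12\Phi_j^1(t)=\int_j^t(y(s)-y(j))\,d\kappa(r_j(s)).
$$
Since $|y-y(j)|\le r_j$, for every continuous path we have
$$
|N_j|\le\max_rr\kappa(r)+\int_0^1r\,dr=3/4.
$$
Under $\WW$, integration by parts gives $dN_j=k_j\,dy$.

\medskip
\textbf{Step 2.} We define the encoder and check its regularity. Let $U=(\sigma_1,\sigma_2,\ldots)$ consist of independent uniform signs, and put
$$
g(t,U,y_0^t)=\sum_{j\ge1}\frac{\sigma_jk_j(t)}{1+\sigma_jN_j(t)}.
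$$
Then $|g|\le2$. All $k_j$ and $N_j$ are constant while $y$ is constant, so (T) holds with $K=0$.

Consider two paths at distance at most $\varepsilon$ on $[0,t]$. At equal times their values of $H_j^\pm$ differ by at most $2\varepsilon$. If one path reaches the range $\rho$ first, the other then has range at least $\rho-4\varepsilon$, so its $H_j^\pm$ increase by at most $4\varepsilon$ before it is stopped. Hence, for $\rho\in\{1/2,1\}$, the functionals $H_j^\pm(t\wedge\tau_j^\rho)$ are $6$-Lipschitz with values in $[0,1]$. In the product $\kappa(r_j(t))(y(t)-y(j))$, the second factor can be truncated to $[-1,1]$ without effect. So $k_j$ and $N_j$ are sums of products of bounded Lipschitz functionals. As $1+\sigma_jN_j\ge1/4$, each summand of $g$ is Lipschitz with an absolute constant. For two given paths at a given time, at most two summands contribute. So (F) holds with an absolute constant $L_0$.

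\medskip
\textbf{Step 3.} We show that the ensemble is white. Since $k_ik_j=0$ for $i\ne j$, the finite product $\Pi(t)=\prod_j(1+\sigma_jN_j(t))$ satisfies $d\Pi=\Pi g\,dy$ under $\WW$. It is therefore the density of $Y_0^t$ given $U$. Its average over the signs is $1$, so $Y$ has law $\WW$.

By Bayes' rule, letting $t\to\infty$, the signs are independent given $Y$, and $\PX(\sigma_j=\pm1|Y)=(1\pm N_j(\infty))/2$. They can thus be generated from $Y$ and independent uniform variables. The energies
$$
e_j=\int_j^\infty\frac{k_j^2}{(1+\sigma_jN_j)^2}\,dt\le4(\tau_j^1-j)
$$
are then obtained by applying one function to the shifts of an i.i.d.\ sequence, namely the increments of $Y$ on unit intervals paired with the uniform variables. So $(e_j)$ is stationary and ergodic, with mean $P_0\in(0,\infty)$. For integer $T$,
$$
0\le\sum_{j<T}e_j-\int_0^TX^2dt\le4(\tau_T^1-T),
$$
and the right side has a finite mean independent of $T$. As $X$ is bounded, $T^{-1}\int_0^TX^2dt\to P_0$ in probability along all $T\to\infty$. \qed

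\section{Proof of Theorem~\ref{gap}} \label{proof-gap}

\textbf{Step 1.} We bound the loss from below. In (\ref{converse}), take $G=P-2\CC(K,L,P)$ and $h=\alpha/K$, where $\alpha^2=6(P-L)/5$. As $K\to\infty$, we have $h^{-1}\int_0^h\omega^2\to\alpha^2/3$. Divide (\ref{converse}) by $h$. Along any sequence $K\to\infty$ on which $KG$ is bounded, we obtain
$$
\sqrt{KG/\alpha}\ge P-L-\alpha^2/6-o(1)=\tfrac45(P-L)-o(1).
$$
Therefore
$$
\liminf_{K\to\infty}\frac{KG}2\ge\frac8{25}\sqrt{\frac65}\,(P-L)^{5/2}>0.35\,(P-L)^{5/2}.
$$

\medskip
\textbf{Step 2.} We bound the loss from above by superposition. By Section~\ref{proof-2}, there is a $(K_0,L)$-regular white ensemble $g(t,U,\cdot)$ with power $P_1<L$ as close to $L$ as we wish. If $L=0$, take $g=0$ and $P_1=K_0=0$. Put $P_2=P-P_1$. With uniform signs $\sigma_j$, independent of each other and of $(U,B)$, form the pulse train
\begin{equation} \label{pulses}
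Z(t)=2\sqrt{3P_2}\sum_{j\ge0}\sigma_j\kappa(t/\tau-j).
\end{equation}
It has average power $P_2$, amplitude $\sqrt{3P_2}$ and Lipschitz constant $2\sqrt{3P_2}/\tau$. Consider the ensemble
$$
X(t)=Z(t)+g(t,U,\bar Y_0^t),\qquad\bar Y(t)=Y(t)-\int_0^tZ(s)ds.
$$
By (\ref{lipschitz}), it is $(K,L)$-regular if $\tau$ is defined by
$$
K=2\sqrt{3P_2}/\tau+K_0+L\sqrt{3P_2}.
$$

The process $\bar Y$ is the output of the white ensemble driven by $(U,B)$. So it is a Brownian motion, and $(U,\bar Y)$ is independent of $Z$. In particular, the two parts of $X$ are uncorrelated, and the average power tends to $P$. The information density of $(U,Z)$ and $Y_0^T$ is the sum of the information density of $U$ and $\bar Y_0^T$ and that of $Z$ and $Y_0^T$. Divided by $T$, the first tends to $P_1/2$ in probability. The second is that of independent antipodal pulses of energy $P_2\tau$ in white noise, so divided by $T$ it tends to $I_b(P_2\tau)/\tau$. By Lemma~\ref{coding} and (\ref{bpsk}),
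$$
\frac P2-\CC(K,L,P)\le\frac{P_2^2\tau}4+O(\tau^2)=\Big(\frac{\sqrt3}2+o(1)\Big)\frac{P_2^{5/2}}K\qquad(K\to\infty).
$$
Since $\sqrt3/2<0.87$ and $P_2$ can be taken arbitrarily close to $P-L$, the theorem follows. \qed

\section{Proof of Theorem~\ref{order}} \label{proof-order}

Recall that $\Lambda=K+L\sqrt P$. In this section, $c$ denotes positive absolute constants.

\medskip
\textbf{Step 1.} We prove the upper bound. If $L\ge P$, then $\CC\le P/2\le\Lambda^{2/3}$. Otherwise $L\le\Lambda^{2/3}$. Apply (\ref{mmse}) with $J=[\varepsilon,T]$ and $\varepsilon=\Lambda^{-2/3}$. The interval $[0,\varepsilon]$ carries bounded energy by (G) and (\ref{gronwall}), so (\ref{kzz}) and Fano's inequality give
$$
\CC(K,L,P)\le\tfrac12\big(\varepsilon^{-1/2}+\omega(\varepsilon)\big)^2\le\tfrac12(2+\sqrt2)^2\Lambda^{2/3}\le6\Lambda^{2/3}.
$$

\medskip
\textbf{Step 2.} We show that $\CC\ge c\min\{P,K^{2/3}\}$. Use the pulse train (\ref{pulses}) alone, with $P_2=\min\{P,K^{2/3}\}/3$ and $\tau=1/P_2$. Its Lipschitz constant is $2\sqrt3P_2^{3/2}\le K$, and Lemma~\ref{coding} gives $\CC\ge I_b(1)P_2$.

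\medskip
\textbf{Step 3.} We show that $\CC\ge c\min\{P,L^{2/3}P^{1/3}\}$ for $L>0$. For $P\le4L$, this follows from 3) of Theorem~\ref{threshold} and monotonicity in $P$. For $P>4L$, we may assume $L=1$ by (\ref{scaling}). The encoder will drive the output at a high speed and read its codeword off the running maximum $H(t)=\max_{s\le t}y(s)$.

Put $v=\sqrt P/2>1$, $w=v^{1/3}$ and $n=\lfloor vT/(2w)\rfloor$. For a codeword $m\in\{0,1\}^n$, let
$$
g(t,m,y_0^t)=v+\sum_{j=0}^{n-1}m_j\,w\,\kappa(H(t)/w-j).
$$
This encoder is $(0,1)$-regular. It satisfies $v\le g\le2v$, and hence (G) and the power constraint. Let $T_j$ be the first time at which $Y=jw$. By the strong Markov property, the increments of $Y$ on the intervals $[T_j,T_{j+1}]$ are the outputs of a memoryless channel with binary inputs $m_j$. Since $Y(T)\ge vT+B(T)$, we have $\PX(T_n>T)\to0$ uniformly in $m$.

Let $k(t)=w\kappa(H(t)/w)$, and let $\mu_\alpha$ be the law of the output with drift $v+\alpha k$, stopped at $T_1$. The two output laws of the binary channel are $\mu_0$ and $\mu_1$. As $T_1$ is almost surely finite under each $\mu_\alpha$, $\alpha\in[0,1]$, Girsanov's theorem gives
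$$
\int\sqrt{d\mu_0\,d\mu_1}=\EX_{\mu_{1/2}}\left[\exp\Big(-\frac18\int_0^{T_1}k^2dt\Big)\right].
$$
While $H\in[w/4,3w/4]$, we have $k\ge w/4$. The drift is at most $2v$, so this stage lasts stochastically at least as long as the time $\zeta$ at which $B(t)+2vt$ first reaches $w/2$. With $s=w^2/128$, the Laplace transform of $\zeta$ yields
$$
\int\sqrt{d\mu_0\,d\mu_1}\le\EX[e^{-s\zeta}]=\exp\Big(-\frac w2\big(\sqrt{4v^2+2s}-2v\big)\Big)\le\exp\Big(-\frac{ws}{5v}\Big)=e^{-1/640}.
$$
By random coding with the union and Bhattacharyya bounds, every rate below $R_0=\log(2/(1+e^{-1/640}))>0$ per use is achievable on the binary channel. Hence $\CC(K,1,P)\ge R_0v/(2w)\ge cP^{1/3}$, as required.

Since $\max\{K,L\sqrt P\}\ge\Lambda/2$, Steps 2 and 3 together give the lower bound. \qed

\end{document}
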